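# The Worst-Case Strength of Flow Formulations of the Metric Sequential Ordering Problem, for Every Precedence Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sequential ordering problem* (SOP) asks for a cheapest Hamiltonian path that respects a partial order. Letchford & Salazar proposed four increasingly strong multi-commodity flow formulations of it. We determine the worst-case integrality ratio of all four, for every partial order, up to polylogarithmic factors. We assume that the costs obey the triangle inequality, and we allow a linear number of unconstrained nodes to be added to the order. For the two weaker formulations, the ratio is the height of the order. For the two stronger ones, it is the *weak width*, the least number of weak orders into which the order can be partitioned. The lower bounds use symmetric costs. The upper bounds hold for asymmetric costs too, and the bound by weak width comes with a randomised polynomial-time algorithm.

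**Keywords:** sequential ordering, multi-commodity flows, integrality ratio, approximation algorithms, partially ordered sets.

## 1 Introduction

An instance of the *sequential ordering problem* (SOP) consists of a node set $V=\{1,\dots,n\}$, costs $c(u,v)\ge 0$, and a partial order $\prec$ on $V$ with least element $1$ and greatest element $n$. One seeks a cheapest Hamiltonian path that visits $u$ before $v$ whenever $u\prec v$. Throughout, the costs are *metric*: they are defined on all ordered pairs and obey the triangle inequality. They need not be symmetric or positive.

Much work on the SOP aims at compact linear programs that give good lower bounds. This paper joins two lines of research:

- Letchford & Salazar [20] defined four multi-commodity flow formulations, MCF1 to MCF4. In their experiments, the quality of the bounds varies considerably with the precedences.
- Armbruster *et al.* [3] proved worst-case guarantees for symmetric costs when the precedences form independent chains. They note that almost no positive results were known for general orders.

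We ask which property of an order decides how good the flow formulations are. Call a node set a *weak chain* if it splits into antichains $B_1,\dots,B_r$, its *blocks*, such that every node of $B_i$ precedes every node of $B_{i+1}$. In other words, it induces a weak order. The *weak width* $\beta$ of an order is the least number of weak chains that partition it. It is at most the width and at most the height, and it can be far smaller than both.

Call a node *free* if it is comparable only with $1$ and $n$. Our main results are:

- On every metric instance, the optimum is at most $O(\beta\log^{35}n)$ times the bound from MCF3 (Theorem 5).
- Every order $P$ on $p\ge2$ nodes extends, by two end nodes and $O(p)$ free nodes, to a symmetric metric instance whose optimum is $\Omega(\beta(P)/\log^7p)$ times the bound from MCF4 (Theorem 4).

The added nodes form one weak chain, so the two results match up to polylogarithmic factors for each order separately. We have not tried to optimise the exponents.

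Section 2 reviews earlier work, and Section 3 collects some preliminary lemmas. The lower and upper bounds are proved in Sections 4 and 5. Section 6 covers the algorithm and the two weaker formulations, and Section 7 concludes.

Our notation is as follows. The *interval* $[a,b]$ is $\{v:a\preceq v\preceq b\}$. A set is *connected* if its comparability graph is. A function is *monotone* if it does not decrease along precedences, and *strictly monotone* if it increases along them. The number of nodes in a longest chain ending at $v$ is $\mathrm{ht}(v)$. The *level sets* of a function are the non-empty preimages of single values. For $X\subseteq V$, $\mathrm{opt}(X)$ is the least cost of a path through $X$ that respects $\prec$, with no prescribed ends. Finally, $z_i$ is the value of the continuous relaxation of MCF$i$.

## 2 Literature Review

Subsection 2.1 describes the formulations, Subsection 2.2 covers related results, and Subsection 2.3 states three theorems that we use.

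### 2.1 The flow formulations

For the polyhedral background, see [4, 14]. The formulations of [20] build on one of Hernández & Salazar [15]. They have a variable $x_{ij}$ for each arc $(i,j)$, except those for which $j\prec i$ or some node lies strictly between $i$ and $j$. The *degree equations* require outflow $1$ at every node but $n$, and inflow $1$ at every node but $1$.

For each arc $(u,v)$ of the transitive reduction of $\prec$, MCF1 has a unit flow $f^{uv}$ from $u$ to $v$, with $0\le f^{uv}\le x$. MCF2 also imposes

$$f^{uv}_{ij}=0\quad\text{if } i\prec u,\ \ j\preceq u,\ \ i\succeq v\ \text{ or }\ j\succ v. \tag{1}$$

MCF3 adds the *precedence-dipath* equations. These say that the flows along any $1$–$n$ dipath of the transitive reduction sum to $x$. Consequently, the sum along a $1$–$v$ dipath depends only on $v$. We denote it by $F^v$. It is a unit flow from $1$ to $v$, and

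$$F^1=0,\qquad F^n=x,\qquad F^u\le F^v\ \text{ whenever } u\prec v. \tag{2}$$

MCF4 adds, for all incomparable $u$ and $v$, the *incomparable pair* equation

$$(\text{outflow of }F^v\text{ at }u)+(\text{outflow of }F^u\text{ at }v)=1. \tag{3}$$

Thus $z_1\le z_2\le z_3\le z_4\le\mathrm{opt}(V)$.

### 2.2 Approximation and partial orders

Charikar *et al.* [7] derived hardness results for the metric SOP from the shortest common supersequence problem, and gave algorithms for some special cases. For the symmetric tour version with $k$ independent chains and otherwise free nodes, the ratio $k+\frac12+e^{-k}$ is achieved in [3]. See [2] for further progress on one chain. For asymmetric costs, Chekuri & Pál [8] obtain a polylogarithmic ratio for one chain, and Christalla & Traub [9] study the related multi-path problem.

The weak width of an order is the *subchromatic number* [1] of its incomparability graph. This is known to be logarithmic for interval graphs; see [6].

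Several of our techniques have antecedents. Labelling nodes by random ancestors and descendants is used in reachability algorithms [11]. Fox & Pham [12] study chains of large intervals, as we do in Lemma 5. Supersequences of random words are analysed in [17]. Merging paths class by class appears in [18, 22], following a merging lemma in [10]. Random delays are familiar from packet routing [19].

### 2.3 Paths, splitting and decompositions

**Theorem 1 ([18, 22])** *Let $y\ge0$ be a unit $a$–$b$ flow in a complete digraph with metric costs. Suppose that at least one unit enters every non-empty node set avoiding $a$ and $b$. Then some Hamiltonian $a$–$b$ path costs $O(c^Ty)$.*

**Theorem 2 (Splitting off [13, 16])** *Let $y\ge0$ be a rational circulation and $v$ a node. One can isolate $v$ by repeatedly replacing equal amounts of flow on arcs $(u,v)$ and $(v,u')$ with flow on $(u,u')$, discarding loops. This can be done without reducing the maximum flow, under capacities $y$, between any two other nodes.*

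**Theorem 3 (Directed low-diameter decomposition [5], after [21])** *Given metric costs on at most $n$ nodes, arc weights $x\ge0$ and $\Delta>0$, one can find in randomised polynomial time an ordered partition of the nodes with two properties. Costs within each set are at most $\Delta$, and the arcs from later sets to earlier sets have total weight $O(\log^2n)\,c^Tx/\Delta$.*

(The sets are the strong components left by the decomposition, in topological order.)

## 3 Preliminaries

We first note that (2) captures all of MCF3.

**Lemma 1** *Let $x$ satisfy the degree equations, and let $F^v$, for $v\in V$, be unit $1$–$v$ flows satisfying (2). Then $f^{uv}=F^v-F^u$ is feasible for the relaxation of MCF3.*

**Proof.** Only (1) needs checking. Let $u\prec v$. The flow $F^v-F^u$ sends a unit out of $u$ and a unit into $v$. By the degree equations, $F^u=0$ and $F^v=x$ on all arcs that leave $u$ or enter $v$. So, for any node $u$, we have $F^u_{ij}=x_{ij}$ if $i\prec u$ or $j\preceq u$, and $F^u_{ij}=0$ if $i\succeq u$ or $j\succ u$. Together with (2), this gives (1). □

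**Lemma 2** *Every order $P$ on $p$ nodes has a subset $U$ with $|U|\ge N\beta(P)/(1+\ln p)$, where $N\ge1$ is the size of a largest weak chain in $U$.*

**Proof.** Choose $U$ to maximise $\rho=|U|/N$. Repeatedly removing a largest weak chain from $P$ removes at least a $1/\rho$ fraction of the remaining nodes each time. Hence $\beta(P)\le1+\rho\ln p$. □

**Lemma 3** *Any family of ranges of consecutive integers in $\{1,\dots,r\}$ splits into at most $1+\log_2r$ subfamilies of the following kind. Each subfamily consists of groups, the ranges in one group share a point, and ranges in different groups are disjoint.*

**Proof.** Take a balanced binary search tree on $\{1,\dots,r\}$. Assign each range to the highest tree node it contains. The range then lies within the subtree of that node. Use one group per tree node and one subfamily per depth. □

The next lemma is used in both main proofs. It cuts an order into few layers whose components are bounded above and below.

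**Lemma 4** *Let $\psi$ be a monotone map from an order with at most $n$ nodes, $n\ge2$, to $\{0,\dots,r\}$. There is a monotone map $\phi$ to the non-negative integers, with values $O((r+1)\log^2n)$, such that every connected set on which $\phi$ is constant lies in an interval $[a,b]$ with $\psi(a)=\psi(b)$.*

**Proof.** Work inside one level set of $\psi$. Let $D(v)$ be the set of its nodes $u\preceq v$, and let $j(v)=\lfloor\log_2|D(v)|\rfloor$. For each $j$, form $S_j$ by taking each node independently with probability $\min\{1,3\cdot2^{-j}\ln n\}$. Put $S(v)=S_{j(v)}\cap D(v)$ and $B=\lceil36\ln n\rceil$.

The set $S(v)$ is empty with probability at most $n^{-3}$. Its mean size is at most $6\ln n$, so its size exceeds $B$ with probability at most $2^{-B}$. We may therefore assume that $1\le|S(v)|\le B$ for all $v$.

The function $\phi^-(v)=Bj(v)+|S(v)|$ is monotone. Two comparable nodes with equal $\phi^-$ have the same set $S(\cdot)$. So a connected set on which $\phi^-$ is constant has a common lower bound in the level set.

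Reversing the order and subtracting from a constant gives a monotone $\phi^+\ge0$ that provides upper bounds in the same way. Set $\phi=K\psi+\phi^-+\phi^+$, where $K=O(\log^2n)$ exceeds $\phi^-+\phi^+$. If $\phi$ is constant on a connected set, then so are all three terms. □

## 4 A Lower Bound for MCF4

Fix an order $P$ on $p\ge2$ nodes, and take $U$ and $N$ from Lemma 2. We will colour $U$ with about $N$ colours, in such a way that every feasible path changes colour about $|U|$ times. The relaxation, on the other hand, pays for each colour only once.

### 4.1 Random antichains

**Lemma 5** *There are an integer $R=O(N\log^3p)$ and a random antichain $Z\subseteq U$ with the following properties. Each $u\in U$ lies in $Z$ with probability $1/R$. For every antichain $A\subseteq U$ and $u\in A$,*

$$\mathbb E\big[\,|Z\cap A|\ \big|\ u\in Z\,\big]\le5\log_2p .$$

**Proof.** All intervals here are taken in $U$. For each power of two $s\le N$, let $\psi_s(v)$ be the largest $r$ for which there is a chain $a_0\prec\dots\prec a_r\preceq v$ such that every $[a_{i-1},a_i]$ contains an antichain of more than $s$ nodes. These antichains form a weak chain, so $\psi_s\le N/s$. If $a\preceq b$ and $\psi_s(a)=\psi_s(b)$, then $[a,b]$ has width at most $s$, since otherwise the chain for $a$ could be extended by $b$.

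Let $\phi_s$ be given by Lemma 4, and call the components of its level sets *$s$-cells*. Each $s$-cell has width at most $s$. Give each $s$-cell an independent uniform offset in $\{0,\dots,s-1\}$, and set

$$\xi(v)=\mathrm{ht}(v)+\sum_s\big(s\,\phi_s(v)+\text{offset of the $s$-cell of }v\big),$$

with heights taken in $U$. Each term of the sum is monotone, so $\xi$ is strictly monotone. Its values lie in $\{1,\dots,R\}$ for a fixed $R=O(N\log^3p)$. Let $Z$ be the preimage of an independent uniform element of this range.

The event $u\in Z$ has probability $1/R$ and is independent of the offsets. For $v\in A\setminus\{u\}$, let $s(v)$ be the largest $s$ for which $u$ and $v$ lie in different $s$-cells. It exists because $1$-cells are chains. Then $\xi(u)=\xi(v)$ with probability at most $1/s(v)$.

At most $2s$ nodes $v$ have $s(v)=s$. Indeed, either they lie in the $2s$-cell of $u$, or $2s>N\ge|A|$. The conditional expectation is thus at most $1+2(1+\log_2N)\le5\log_2p$. □

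### 4.2 A colouring that forces many changes

**Lemma 6** *There are antichains $Z_1,\dots,Z_Q$ in $U$, with $Q=O(N\log^5p)$, such that each list $\mathcal L(v)=\{i:v\in Z_i\}$ is non-empty and the following holds. If $A\subseteq U$ is an antichain, and $\Gamma$ contains at least half of $\mathcal L(v)$ for every $v\in A$, then $|\Gamma|\ge135\,|A|\ln p$.*

**Proof.** Put $D=50\log_2p$, $K=\lceil540D\ln p\rceil$ and $Q=KR$. Sample the $Z_i$ independently from Lemma 5.

Fix an antichain $A$. Let $Y_i=|Z_i\cap A|$ if this is at most $D$, and $Y_i=0$ otherwise. By Lemma 5 and Markov's inequality, $\mathbb E\,Y_i\ge0.9|A|/R$. Chernoff's bound gives

$$\Pr\Big[\sum_iY_i<0.8K|A|\Big]\le e^{-K|A|/(180D)}\le p^{-3|A|}.$$

Summed over all non-empty antichains, this is at most $1/3$. Also, some list has more than $1.1K$ members with probability at most $pe^{-K/300}<1/3$. Fix an outcome in which neither failure occurs. Taking $|A|=1$ shows that the lists are non-empty.

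Given $A$ and $\Gamma$, at most $0.55K|A|$ pairs $(v,i)$ have $v\in A\cap Z_i$ and $i\notin\Gamma$. Hence $D|\Gamma|\ge\sum_{i\in\Gamma}Y_i\ge K|A|/4$. □

Say that a word $\gamma_1\dots\gamma_r$ *serves* a colouring of $U$ if there is a strictly monotone map $i:U\to\{1,\dots,r\}$ such that each $v$ has colour $\gamma_{i(v)}$.

**Proposition 1** *There is a colouring of $U$ with at most $Q$ colours, whose classes are antichains, such that every word serving it has length at least $|U|/(8\ln Q)$.*

**Proof.** Let each node choose a colour from its list, uniformly and independently. Let $r$ be the largest integer below $|U|/(8\ln Q)$. Since words can be padded, it suffices to exclude words of length $r$, and we may assume $r\ge1$.

Fix such a word, and reveal the colours along a linear extension of $U$. Let $i'(v)$ be the maximum of $i(u)$ over $u\prec v$, or $0$ if there is no such $u$. Let $i(v)$ be the first position after $i'(v)$ that holds the colour of $v$, or $\infty$ if there is none. If the word serves the colouring, all $i(v)$ are finite.

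Call $v$ *slow* if $i(v)=\infty$, or if positions $i'(v)+1,\dots,i(v)$ contain at least half of $\mathcal L(v)$. Whatever has been revealed earlier, $v$ is slow with probability at least $1/2$. By Azuma's inequality, fewer than $|U|/4$ nodes are slow with probability at most $e^{-|U|/8}$. There are $Q^r<e^{|U|/8}$ words. So some colouring has at least $|U|/4$ slow nodes for every word of length $r$.

Suppose that one of these words serves this colouring. Apply Lemma 3 to the ranges $\{i'(v)+1,\dots,i(v)\}$ of the slow nodes. As $r\le p$, one subfamily has at least $|U|/(12\ln p)$ members.

Comparable nodes have disjoint ranges, so each group in this subfamily comes from an antichain $A$. By Lemma 6, its ranges cover at least $135|A|\ln p$ positions. Different groups cover disjoint positions, so $r>|U|$, a contradiction. □

### 4.3 The fractional solution

**Theorem 4** *Let $P$ be any order on $p\ge2$ nodes. One can add two end nodes and at most $24p+8$ free nodes, and choose symmetric metric costs in $\{0,1,2\}$, so that $\mathrm{opt}(V)/z_4=\Omega(\beta(P)/\log^7p)$.*

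**Proof.** Take the colouring of Proposition 1, and suppose it uses $m$ colours. Create a *site* for each colour and a central site $0$, joined in a star with edges of length $1$. Place each node of $U$ at the site of its colour. Place $P\setminus U$ and the end nodes at site $0$. Costs are distances between sites.

Let $d_\sigma$ be one more than the number of nodes of $P$ at site $\sigma$, plus $m$ if $\sigma=0$. Place a *pool* $\Phi_\sigma$ of $8d_\sigma$ free nodes at $\sigma$. This uses $8(p+2m+1)\le24p+8$ nodes. Write $\Phi(v)$ for the pool at the site of $v$.

A feasible path pays $2$ for each visit to a coloured site, and these visits spell a word that serves the colouring. So $\mathrm{opt}(V)\ge|U|/(4\ln Q)$. By Lemmas 2 and 6, it remains to show that $z_4\le2m$.

Ignoring the precedences, take a Hamiltonian $1$–$n$ path with three properties:

- its second and penultimate nodes are in $\Phi_0$;
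- it visits each coloured site once, from and back to $\Phi_0$;
- it visits each $v\in P$ between two nodes of $\Phi(v)$.

Permute each pool uniformly at random, and reverse the interior of the path with probability $1/2$. Let $x$ be the expected incidence vector.

Write $\langle S,T\rangle$ for one unit spread evenly over the arcs from $S$ to $T$, and put $\lambda_v=\langle\Phi(v),v\rangle+\langle v,\Phi(v)\rangle$. Then

$$x=\langle1,\Phi_0\rangle+\langle\Phi_0,n\rangle+\sum_{\gamma\ne0}\big(\langle\Phi_0,\Phi_\gamma\rangle+\langle\Phi_\gamma,\Phi_0\rangle\big)+\sum_{v\in P}\lambda_v+\sum_\sigma7d_\sigma\langle\Phi_\sigma,\Phi_\sigma\rangle .$$

This vector uses only permitted arcs, satisfies the degree equations, and costs $2m$.

Fix a linear extension $<$ of $P$. For $v\in P$, let $I(v)$ be the set of colours of nodes $u\preceq v$, and $I'(v)$ the set of colours of nodes $u\prec v$. Put

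$$F^v=\langle1,\Phi_0\rangle+\sum_{\gamma\in I(v)}\langle\Phi_0,\Phi_\gamma\rangle+\sum_{\gamma\in I'(v)}\langle\Phi_\gamma,\Phi_0\rangle+\sum_{u<v}\lambda_u+\langle\Phi(v),v\rangle+\sum_\sigma4d_\sigma\langle\Phi_\sigma,\Phi_\sigma\rangle .$$

Colour classes are antichains, so $I(v)\setminus I'(v)$ consists of the colour of $v$, if it has one. Hence $F^v$ is a unit $1$–$v$ flow. These flows are monotone, are at most $x$, and satisfy (3) within $P$. The outflow of $F^v$ at a pool node $q$ is $\frac12+\varepsilon_{qv}$, where $0\le\varepsilon_{qv}\le\frac18$.

For a pool node $q$, let $G^q$ be the expected incidence vector of the random path up to $q$. It is a unit $1$–$q$ flow, is at most $x$, and has outflow $\frac12$ at every interior node other than $q$. Obtain $F^q$ from $G^q$ by adding, for each $v\in P$,

$$\varepsilon_{qv}\big(\langle\Phi',\Phi'\rangle-\langle\Phi',v\rangle-\langle v,\Phi'\rangle\big),\qquad\text{where }\Phi'=\Phi(v)\setminus\{q\}.$$

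This preserves flow conservation and the outflows at pool nodes. It lowers the outflow at $v$ to $\frac12-\varepsilon_{qv}$. So all equations (3) hold.

We must still check that $0\le F^q\le x$. By symmetry, $G^q$ is uniform on each of the three arc sets involved. It carries at least $\frac12-\frac18$ on each of the two that are decreased, so $F^q\ge0$. Inside $\Phi_\sigma\setminus\{q\}$, the flow $F^q$ carries at most $4d_\sigma+d_\sigma/8$, while $x$ carries at least $7d_\sigma-2$. So $F^q\le x$, and Lemma 1 completes the proof. □

## 5 An Upper Bound for MCF3

This section is devoted to the following theorem.

**Theorem 5** *Every metric SOP instance, symmetric or not, whose order has weak width $\beta$ satisfies $\mathrm{opt}(V)\le O(\beta\log^{35}n)\,z_3$.*

The proof is recursive. We cut a node set into pieces, arrange the pieces in about $\beta$ time slots, and use the flows to link the pieces that share a slot.

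### 5.1 Merging paths

Fix a rational optimal solution of the relaxation, with flows $F^v$. Let $L>0$ satisfy $L\ge z_3$. It suffices to find a feasible path of cost $O(\beta\log^{35}n)L$. We may cap all costs at $n^{\kappa}L$ for a large constant $\kappa$. The constant in our bound will be linear in $\kappa$, so the path found uses no capped arc.

Give $V$ a *size* $d(V)=n^\kappa L$. Split $V$ by Theorem 3 with $\Delta=d(V)/2$, give the resulting sets size $\Delta$, and recurse. Once the size is at most $L/n$, split into singletons. All singletons get size $0$, and a set produced more than once keeps its smallest size.

This arranges $V$ from left to right and yields a laminar family of *clusters*, each made of consecutive nodes. Let $C(u,v)$ be the smallest cluster containing $u$ and $v$. Raise the cost of each leftward arc $(u,v)$ to $d(C(u,v))$.

There are $O(\log n)$ levels, so now $c^Tx=O(\log^3n)L$. Costs inside a cluster $C$ remain at most $d(C)$. Any path from $u$ to a node $v$ on its left contains a leftward arc whose cluster contains $C(u,v)$. In particular, the triangle inequality survives.

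We use the new costs from now on, scaled so that our bound on $c^Tx$ equals $n$. Put $\tau(v)=c^TF^v$. The *span* of $X\subseteq V$ is the minimum of $\tau(b)-\tau(a)$ over all intervals $[a,b]\supseteq X$.

**Lemma 7** *Let $a\prec b$ and $X\subseteq[a,b]$. If precedences are ignored, there is an $a$–$b$ path with node set $X\cup\{a,b\}$ and cost $O(\tau(b)-\tau(a))$.*

**Proof.** The unit $a$–$b$ flow $g=F^b-F^a$ dominates the unit $a$–$v$ flow $F^v-F^a$ for each $v\in X$. Add one unit on the arc $(b,a)$, split off all nodes outside $X\cup\{a,b\}$ by Theorem 2, and remove the added unit. The cost has not increased, and Theorem 1 applies. □

**Lemma 8** *Let $X$ have span $\sigma$.*

*(i) There is an ordered partition of $X$ into classes such that no precedence leads to an earlier class, and $c(u,v)=O(\sigma)$ unless $v$ is in an earlier class than $u$.*

*(ii) If $X_1,\dots,X_m$ partition $X$, and no precedence leads from a later set to an earlier one, then $\mathrm{opt}(X)\le\sum_i\mathrm{opt}(X_i)+O(m\sigma)$.*

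**Proof.** Assume $|X|\ge2$. Take $[a,b]$ attaining the span, and put $g=F^b-F^a$. By Lemma 7 there is a path $\Pi$ through $X$ of cost $O(\sigma)$. Call a leftward pair $(u,v)$ in $X$ *critical* if $u\prec v$ or it is an arc of $\Pi$. Choose a partition $\mathcal K$ of $V$ into clusters, of least total size, that separates no critical pair.

We claim that this total is $O(\sigma)$. Let $y_C$ be the amount that $g$ and $\Pi$ together place on leftward arcs $(u,v)$ with $C(u,v)=C$. Then $\sum_Cy_Cd(C)=O(\sigma)$. Each critical pair is joined by a unit flow within $g$ or $\Pi$, so it satisfies $\sum_{C\supseteq C(u,v)}y_C\ge1$.

Pick $\alpha$ uniformly in $(0,1]$, take the maximal clusters $C$ with $\sum_{C'\supseteq C}y_{C'}\ge\alpha$, and add singletons. No critical pair is separated, and a non-singleton $C$ is taken with probability at most $y_C$. This proves the claim.

The classes are the non-empty sets $X\cap K$, for $K\in\mathcal K$, from left to right. The path $\Pi$ visits them in this order, and (i) follows.

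For (ii), concatenate optimal paths for $X_1,\dots,X_m$ and sort the sequence stably by class. The result is feasible. Its moves between classes cost $O(\sigma)$ in total, by comparison with $\Pi$. Within $K$ it consists of *runs* of the old paths, joined at a cost of at most $d(K)$ each.

Between two runs in $K$, an old path must use a leftward arc $(u,v)$ between different classes with $K\subseteq C(u,v)$. Charge the later run to this arc. By minimality of $\mathcal K$, the members of $\mathcal K$ inside $C(u,v)$ have total size at most $d(C(u,v))=c(u,v)$. So the arc, which belongs to no run, pays for all runs charged to it. The uncharged runs need at most $m\sum_Kd(K)=O(m\sigma)$. □

### 5.2 Cutting a task into pieces

Fix a partition of $V$ into $\beta$ weak chains, which we call *strands*. For each power of two $s\le n$, apply Lemma 4 to $\lfloor\tau/s\rfloor$ to obtain $\phi_s$. Define

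$$t=\mathrm{ht}+\sum_ss\,\phi_s .$$

This function is integer-valued, strictly monotone and $O(n\log^3n)$. For every power of two $s\ge1$, it has the following property:

$$\text{if $S$ is connected and $t(v)-t(u)<s$ for all $u\prec v$ in $S$, then $S$ has span at most $s$.} \tag{4}$$

Let $\ell=O(\log n)$ be the least integer with $2^\ell>\max\{n,t(n)\}$. Let $M$ be the power of two with $16\ell^2\le M<32\ell^2$.

Let $k\le n$ be a positive integer, and let $\Delta\le M^\ell$ be an integer power of $M$, possibly less than $1$. Put $w=\Delta/(kM^5)$. A *$(k,\Delta)$-task* is a set $X\subseteq V$, with a function $\theta:X\to[0,\Delta)$ and a marking of its nodes as *tied* or *loose*, such that:

- (a) $X$ has span at most $M^2\Delta$;
- (b) $\theta-t$ is monotone on $X$;
- (c) the tied nodes lie in at most $k$ strands;
- (d) $\theta(v)\ge\theta(u)+w$ whenever $u\prec v$ in $X$ and $v$ is loose.

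The *mass* of the task is $k\Delta$. The heart of the proof is the following statement.

**Proposition 2** *A $(k,\Delta)$-task $X$ with $\Delta>1$ contains disjoint tasks $X_1,\dots,X_m$, each with second parameter at most $\Delta/M$, such that their total mass is at most $e^{1/\ell}k\Delta$ and*

$$\mathrm{opt}(X)\le\sum_i\mathrm{opt}(X_i)+O(M^{13}k\Delta).$$

We construct the $X_i$ here, and bound the cost in Subsection 5.3. Put $\delta_j=\Delta/M^j$, define $J\le\ell$ by $\delta_J=1$, and let $\theta_0=\theta$. We regard $X$ as a *light part* of level $0$, with $k(X)=k$. For $j=1,\dots,J$, *stage $j$* consists of five steps.

1. Cut each light part $Z$ of level $j-1$ into *slices*, the level sets of $\lfloor\theta_{j-1}/\delta_j\rfloor$ on $Z$. We call $Z$ their *parent*.

2. In each slice, whenever the tied nodes of a strand all lie in one block, make them loose.

3. Form a digraph on each slice. It has an arc for each precedence, and arcs both ways between tied nodes of the same strand. Its strong components that contain tied nodes are the *parts* of level $j$; the others are single nodes. Let $k(S)$ be the number of strands with tied nodes in the part $S$. Call $S$ *heavy* if $k(S)\ge k/M^{j+2}$, and *light* otherwise.

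4. For $v$ in a heavy part $S$ of level $j$, let $\eta_S(v)$ be the largest number of nodes made loose in this stage on a chain in $S$ ending at $v$. Put $\theta_S=\theta_{j-1}+w\eta_S$. The level sets of $\lfloor\theta_S/\delta_{j+2}\rfloor$ on $S$ are its *pieces*.

5. A *route* is a sequence of nodes of $X$ in which each step either follows a precedence or stays inside a piece created so far. Count the visits of a route to nodes that were made loose in this stage and lie outside heavy parts. Let $\eta_j(v)$ be the largest such count over routes ending at $v$. Put $\theta_j=\theta_{j-1}+w\eta_j$.

Lemma 9 will show that $\eta_j$ is finite. Each $\theta_j-t$ is monotone. Hence the slices of stage $J$ are antichains, and all nodes outside heavy parts end up loose. By the tied nodes of a part, we always mean those that were tied when it was formed. Three facts follow from the construction.

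**(F1)** A slice of stage $j$ has a parent $Z$ with $k(Z)\le k/M^{j-1}$. Its parts use different strands, so their values $k(S)$ sum to at most $k(Z)$, and at most $M^3$ of them are heavy. A chain in the slice contains at most $k(Z)$ nodes made loose in stage $j$. In particular, $w\eta_S\le\delta_{j+4}$.

**(F2)** A route visits each part, slice and piece in at most one contiguous stretch. Indeed, it meets the slices or pieces of a part in increasing order, and the components of a slice in topological order. For the same reason, two disjoint parts cannot have precedences in both directions.

**(F3)** Suppose a strand has tied nodes in disjoint parts $S_1,\dots,S_r$ of positive level. Among its tied nodes in $S_i$, take $u_i$ in the first block and $v_i$ in the last. These blocks differ, so $u_i\prec v_i$. By (F2), the block ranges of two of the parts share at most an endpoint. After renumbering, therefore, $v_i\prec u_{i+2}$. It follows that the increments of any monotone function from $u_i$ to $v_i$ sum to at most twice its variation (maximum minus minimum) on $X$.

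For a given route, let $W_j$ be the sum, over the slices of stage $j$ that it visits, of the value $k(Z)$ of the parent.

**Lemma 9** *For $j=1,\dots,J$, every route has $W_j\le2Mk$. Moreover, $w\eta_j\le4\Delta/M$ and $\theta_j<2\Delta$.*

**Proof.** Consider the stretch of a route inside a heavy part $S$ of level $i$. From its first node to its last, $\theta_S$ falls by less than $\delta_{i+2}$, and $\eta_i,\eta_{i+1},\dots$ do not fall. By (F1),

$$\text{each of }\theta_{i-1},\theta_i,\dots\text{ falls by at most }2\delta_{i+2}\text{ over the stretch.} \tag{5}$$

We use induction on $j$. There are at most $M$ slices in stage $1$, so $W_1\le Mk$.

Let $j\ge2$, and follow the index $\lfloor\theta_{j-1}/\delta_j\rfloor\in[0,2M^j)$ along the route. By (5), it falls by at most $2M^{j-i-2}+1$ over a heavy part of level $i<j$. It does not fall elsewhere, since later pieces lie inside slices of stage $j$.

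Let $A_i$ and $H_i$ be the sums of $k(S)$ over the visited light and heavy parts of level $i$, respectively. By (F1), $A_i+H_i\le W_i$. Within a light part of level $j-1$, each visited slice after the first needs a rise of the index, and adds less than $k/M^{j+1}$ to $W_j$. Summing over the visited heavy parts $S$ of levels $i<j$, we obtain

$$W_j\le A_{j-1}+\frac{k}{M^{j+1}}\Big(2M^j+\sum_S\big(2M^{j-i-2}+1\big)\Big).$$

Since $k(S)\ge k/M^{i+2}$, the part $S$ contributes at most $(1+2/M)k(S)$ if $i=j-1$, and at most $3k(S)/M$ otherwise. Hence

$$W_j\le W_{j-1}+\frac{2k}{M}+\frac3M\sum_{i<j}W_i\le W_{j-1}+7\ell k .$$

This gives $W_j\le Mk+7\ell^2k\le2Mk$.

Now take a route as in step 5 of stage $j$. Its nodes in a slice of that stage, outside the heavy parts, form at most $M^3+1$ chains. By (F1), $\eta_j\le(M^3+1)\,2Mk\le4M^4k$. Thus $w\eta_j\le4\Delta/M$, and $\theta_j<\Delta+4\ell\Delta/M\le2\Delta$. □

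**Lemma 10** *Each piece of a heavy part $S$ of level $j$ is a $(k(S),\delta_{j+2})$-task, with a translate of $\theta_S$ as its function. The part $S$ has span at most $\delta_j$ and at most $M^2+1$ pieces. All pieces together have mass at most $e^{1/\ell}k\Delta$.*

**Proof.** The tied nodes of a strand in $S$ meet at least two blocks, so they are connected. Hence $S$ is connected. As $\theta_{j-1}$ varies by less than $\delta_j$ on $S$, property (4) bounds its span and gives (a). Conditions (b) and (c) are clear.

For (d), heaviness means that $\delta_{j+2}/(k(S)M^5)\le w$. Each loose node of $S$ receives an increment of $w$ from one of $\theta,w\eta_1,\dots,w\eta_{j-1},w\eta_S$. The bound on the number of pieces follows from (F1).

Let $\mu_j$ be the sum of $k(S)\delta_j$ over all parts of level $j$, and $\mu'_j$ the sum over the light ones. Then $\mu_1\le k\Delta$.

For $j\ge2$, take a light part of level $j-1$ and one of its strands. Let $\nu$ be the variation of $\eta_{j-1}$ on the tied nodes of this strand in the part. These nodes meet at most $M+2+w\nu/\delta_j$ slices, and in each slice the strand counts towards at most one part. By (F3) and Lemma 9, the values $w\nu$ for one strand sum to at most $8\Delta/M$. Therefore

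$$\mu_j\le(1+2/M)\,\mu'_{j-1}+8k\Delta/M .$$

It follows that $\sum_j(\mu_j-\mu'_j)\le(1+2/M)^\ell(1+8\ell/M)\,k\Delta$. The total mass of the pieces is at most $1+M^{-2}$ times this, hence at most $e^{11\ell/M}k\Delta\le e^{1/\ell}k\Delta$. □

### 5.3 Scheduling the pieces

We may assume $|X|\ge2$. Take an interval $[a,b]$ that attains the span of $X$, and put $g=F^b-F^a$, so that $c^Tg\le M^2\Delta$. Strong connectivity lets us express the passage through a heavy part in terms of the flows along its strands.

**Lemma 11** *For each heavy part $S$, of level $j$ say, there are nodes $u_S,v_S\in S$ and arc vectors $y^S,\hat y^S\ge0$ such that:*

*(i) $c(u_S,v)$ and $c(v,v_S)$ are $O(\delta_j)$ for all $v\in S$;*

*(ii) $y^S-\hat y^S$ has net outflow $1$ at $u_S$, $-1$ at $v_S$, and $0$ elsewhere;*

*(iii) $y^S\le g$ and $c^T\hat y^S=O(k(S)\delta_j)$;*

*(iv) if the tied nodes of some heavy parts lie in $k'$ strands, then their vectors $y^S$ sum to at most $2k'g$.*

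**Proof.** Split $S$ into classes by Lemma 8(i). For each strand of $S$, take a pair $u\prec v$ as in (F3), with $u$ in as early a class, and $v$ in as late a class, as possible.

Since $S$ is a strong component, some arc of the digraph in step 3 crosses each gap between consecutive classes backwards. It cannot be a precedence, so it joins tied nodes of one strand. Thus every gap is spanned by one of our pairs.

We can therefore choose greedily pairs $(u_1,v_1),\dots,(u_r,v_r)$, from distinct strands, such that $u_1$ is in the first class, $v_r$ is in the last, and $u_{i+1}$ is in no later class than $v_i$. (If there is only one class, take any one pair.) Put $u_S=u_1$ and $v_S=v_r$. This gives (i).

Consider the network whose capacities are the componentwise maximum of the flows $F^{v_i}-F^{u_i}$, together with extra arcs $(v_i,u_{i+1})$ of capacity $1$. Any cut between $u_1$ and $v_r$ separates some $u_i$ from $v_i$, or some $v_i$ from $u_{i+1}$. So the network carries a unit flow from $u_1$ to $v_r$.

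Let $y^S$ be this flow on the ordinary arcs. Let $\hat y^S$ be the flow on the extra arcs, with their directions reversed. Then (ii) holds. Each reversed arc costs $O(\delta_j)$ by Lemma 8(i), and each $F^{v_i}-F^{u_i}$ is at most $g$, which gives (iii). Finally, (iv) follows by applying (F3) to each coordinate of $F$. □

An *item* is a piece, or a single node of $X$ outside all heavy parts. The items partition $X$.

**Lemma 12** *The items can be assigned to $O(M^7k)$ slots so that every precedence between different items leads to a later slot, and every slot satisfies $\sum y^S\le\Lambda g$. Here the sum has one term for each piece in the slot, and $\Lambda=O(M^4)$ is an integer.*

**Proof.** We build a tree of *groups* with root $X$. The children of a light part are its slices. Below each slice, we put a balanced binary tree on its strong components, listed in topological order. Heavy parts and single-node components are leaves. The whole tree has height at most $\ell(\ell+1)<M$.

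For a slice, or an inner node of one of the binary trees, let $k(G)$ be the sum of $k(S)$ over the parts in its portion of the list. Give each child of each group $G$ an independent uniform *delay* in $\{0,\dots,k(G)\}$.

Give a step between different items the weight $1$, plus the largest possible delays of all groups that it leaves. We claim that every route has weight $O(M^7k)$. There are three contributions.

- A route leaves each group at most once. The delays therefore contribute at most $(2\ell+1)\sum_jW_j=O(M^2k)$.
- The visited heavy parts have $\sum k(S)\le\sum_jW_j\le2\ell Mk$. So $O(M^4k)$ pieces are visited.
- A step into a single-node item raises $\theta_J$ by at least $w$. By (5), a heavy part $S$ of level $i$ lowers $\theta_J$ by at most $2\delta_{i+2}\le2M^5k(S)w$. Since $\theta_J<2M^5kw$, there are $O(M^7k)$ such steps.

Let the *base* of an item be the largest weight of a route that ends in it. Its slot is its base plus the delays of all groups containing it. Precedences between items then lead to later slots, and there are $O(M^7k)$ slots.

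Now fix an arc $e$ with $g_e>0$. Give each piece of $S$ the *load* $y^S_e/g_e\le1$, and let $\omega(G)$ be the total load in a group $G$. By Lemmas 10 and 11(iv), $\omega(G)\le4M^2k(G)$ for every group that is not a leaf.

Let $Y_G(r)$ be the load of the pieces in $G$ whose base and delays sum to $r$, counting only delays of groups strictly below $G$. Put

$$\alpha=\frac1{12M^3},\qquad q_G(r)=\mathbb E\,e^{\alpha Y_G(r)}-1 .$$

We show by induction that a group of height $i$ satisfies

$$\sum_rq_G(r)\le(1+1/M)^{i+1}\,\alpha\,\omega(G)\le3\alpha\,\omega(G). \tag{6}$$

We use the inequality $e^y-1\le(1+1/M)y$, valid for $0\le y\le1/M$. For a leaf, $\alpha Y_G(r)\le\alpha(M^2+1)\le1/M$, and (6) follows.

For any other group, let $y_r$ be the sum, over the children $G'$, of the average of $q_{G'}(r-d)$ over $0\le d\le k(G)$. By independence, $1+q_G(r)\le e^{y_r}$. By induction,

$$y_r\le\frac{3\alpha\,\omega(G)}{k(G)+1}\le\frac1M .$$

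So $q_G(r)\le(1+1/M)y_r$, and summing over $r$ gives (6).

At the root, this argument shows that $\mathbb E\,e^{\alpha Y_X(r)}\le2$. A given slot therefore has load above $\Lambda$ with probability at most $2e^{-\alpha\Lambda}$. There are polynomially many arcs and slots, so a union bound allows $\Lambda=O(M^3\log n)$. □

**Proof of Proposition 2.** The tasks $X_i$ are the pieces, and Lemma 10 bounds their mass. Fix a slot. Summing over its pieces, consider the vector

$$\Lambda g-\sum y^S+\sum\hat y^S .$$

It is non-negative. It has supply $\Lambda$ at $a$ and demand $\Lambda$ at $b$, and each piece adds a unit of supply at $v_S$ and a unit of demand at $u_S$. By integrality of minimum-cost flows, some integral flow with these supplies and demands costs no more.

For each piece $X_i$ in the slot, add a *special* arc $(u_S,v_S)$. It stands for a walk from $u_S$, along an optimal path for $X_i$, to $v_S$. By Lemma 11(i), this walk costs $\mathrm{opt}(X_i)+O(\delta_j)$. Add also the $a$–$b$ path through $X$ from Lemma 7.

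In the resulting multigraph, the component containing $X$ decomposes into $\Lambda+1$ trails from $a$ to $b$. Shortcut these trails, keeping only the pieces on the special arcs and one visit to each single-node item of the slot. There are no precedences between different items of a slot. We thus obtain at most $\Lambda+1$ feasible paths that partition the nodes of the slot.

Over all slots, there are $O(M^{11}k)$ such paths. Their total cost is at most

$$\sum_i\mathrm{opt}(X_i)+O(M^{11}k)\,M^2\Delta+\sum_{\text{pieces}}O(k(S)\delta_j).$$

The last sum is $O(M^2k\Delta)$ by Lemma 10. Ordering the paths by slot and applying Lemma 8(ii) adds $O(M^{13}k\Delta)$. □

**Proof of Theorem 5.** Let $\Delta$ be the least power of $M$ above $\max\{n,t(n)\}$, so that $\Delta=O(Mn\log^3n)$. With $\theta=t$ and all nodes tied, $V$ is a $(\beta,\Delta)$-task. Apply Proposition 2 recursively.

A task with second parameter at most $1$ is an antichain, by (b). By (a) and Lemma 7, it costs $O(M^2)$ times its mass.

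The recursion has depth at most $\ell$, and the tasks at each depth have total mass at most $e\beta\Delta$. Hence

$$\mathrm{opt}(V)=O(\ell M^{13}\beta\Delta)=O(\beta n\log^{32}n).$$

In the original units, $n$ stands for $O(\log^3n)L$. □

## 6 Consequences

### 6.1 An approximation algorithm

**Corollary 1** *For metric costs, symmetric or not, a feasible path of cost $O(\beta\log^{36}n)\,z_3$ can be found in randomised polynomial time. No partition into weak chains need be supplied.*

**Proof.** Given $X\subseteq V\setminus\{1,n\}$, give each pair $a\prec b$ a weight equal to the size of a largest antichain of $X$ strictly between $a$ and $b$. A heaviest chain from $1$ to $n$ yields a weak chain in $X$. This has at least half the maximum size, because the odd blocks of any weak chain can be separated by nodes of its even blocks, and vice versa. Greedy covering therefore gives $O(\beta\log n)$ strands.

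In Lemma 7, use a constant-factor algorithm for the asymmetric path problem [10, 22]. In Lemma 8 and Proposition 2, use the recursively computed paths in place of optimal ones. The remaining steps involve linear programming, Theorem 3, random sampling, longest paths in acyclic digraphs, dynamic programming on the cluster tree, and minimum-cost flows. The tasks at each depth are disjoint, so there are polynomially many. □

Chains and antichains are weak chains, so $\beta$ is at most the width and at most the height. Repeatedly removing chains of more than $\sqrt n$ nodes shows that $\beta\le2\sqrt n$. For interval orders, Lemma 3 gives $\beta=O(\log n)$. Thus the metric SOP with an interval order has a polylogarithmic approximation, even for asymmetric costs.

### 6.2 The two weaker formulations

**Proposition 3** *Every metric instance of height $h$ has $\mathrm{opt}(V)\le O(h\log^3n)\,z_1$. Every order of height $h\ge2$ on $p$ nodes extends, by end nodes and $O(p)$ free nodes, to a symmetric metric instance with $\mathrm{opt}(V)/z_2\ge(h-1)/2$.*

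**Proof.** In MCF1, the capacities $x$ support a unit flow for each arc of the transitive reduction. By the max-flow min-cut theorem, they support one for every pair $u\prec v$. This is all that Lemmas 7 and 8 need when $a=1$, $b=n$ and $g=x$. Apply them to the $h$ level sets of $\mathrm{ht}$.

For the second claim, use the sites and the vector $x$ of Theorem 4 with a single colour, given to alternate nodes of a longest chain. Then $\mathrm{opt}(V)\ge h-1$ and $c^Tx=2$.

For a pool node $q$, take $f^{1q}=G^q$ and $f^{qn}=x-G^q$. Send any other commodity $(u,v)$ evenly from $u$ to $\Phi(u)$, then to $\Phi(v)$ if this is a different pool, and then to $v$. These flows are at most $x$ and satisfy (1). □

Table 1 collects the results.

| formulation | upper bound | lower bound, for every order |
|---|---|---|
| MCF1, MCF2 | $O(h\log^3n)$ | $\Omega(h)$ |
| MCF3, MCF4 | $O(\beta\log^{35}n)$ | $\Omega(\beta/\log^7n)$ |

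Table 1: Worst-case integrality ratios for metric costs, on an order of height $h$ and weak width $\beta$. The lower bounds allow linearly many free nodes to be added.

## 7 Conclusion

For metric costs, and with free nodes allowed, the precedence-dipath equations reduce the worst-case ratio of the flow formulation from the height of the order to its weak width. The incomparable pair equations improve it by at most a further polylogarithmic factor, whatever the order. Likewise, no order is more than polylogarithmically worse under asymmetric costs than under symmetric ones.

Several questions remain. Our logarithmic factors are too large to say anything about instances of practical size, and it would be useful to reduce them. We do not know whether the free nodes in Theorem 4 can be avoided, or whether a family of orders with unbounded weak width can have a bounded ratio. It would also be interesting to find the corresponding parameter for the capacitated problem of [15, 20].
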